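# THE EXACT GAUSSIAN MODELLING POWER OF NONLINEAR PAIRWISE MARKOV MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Morales and Petetin measured the modelling power of Pairwise Markov Models (PMMs) by the Gaussian distributions that a scalar linear PMM generates. We study this question in all dimensions and without linearity. The transition may be any Markov kernel, followed by additive Gaussian noise on the latent variable. Consider a stationary Gaussian process with a continuous positive definite spectral density, and let $\nu$ be the rank of the covariance between its past and its future given the present. We prove that it is generated with an $m$-dimensional latent variable having tails $\exp(-c|h|^q)$, $0<q\le2$, if and only if $\nu\le m(1/2+1/q)$. With Gaussian tails, nonlinear PMMs therefore generate no more of these processes than linear ones. With heavier tails, one latent coordinate suffices for every finite $\nu$. When the condition fails, we determine the order of the optimal error exponent.

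***Index Terms*—** Pairwise Markov Models; Modelling power; Stochastic realization; Deep Markov models; Channel simulation.

## 1. INTRODUCTION

Observations are denoted by $x_t\in\mathbb R^d$, latent variables by $h_t\in\mathbb R^m$ with $m\ge1$, and $\mathbf x_T=x_{0:T}$. The target $p$ is a centered stationary Gaussian distribution with covariances $R_k=\mathbb E\,x_{t+k}x_t^\top$ and $R_0=I$. We call $p$ *regular* if it has a continuous and everywhere positive definite spectral density. We write $\varphi_s$ for the density of $\mathcal N(0,sI)$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the total variation norm. Positive constants $c,C$ may change from line to line.

### 1.1. Modelling power of generative models

In a PMM [2], the pair $(h_t,x_t)_{t\ge0}$ is a homogeneous Markov chain. The model *generates* $p$ if its marginal $p_\theta(\mathbf x_T)$ equals $p(\mathbf x_T)$ for all $T$.

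Morales and Petetin [1] studied the linear Gaussian case with $m=d=1$. Their Proposition 1 realizes a two-parameter family of covariances, and their Proposition 2 gives the general form

$$R_k=\bar A^k(\bar B+\tfrac12)-\bar C^k(\bar B-\tfrac12).\tag{1}$$

They left open whether every valid covariance (1) is attained. Desbouvries, Petetin and Salaün [3] later treated hidden Markov models and recurrent networks with $d=1$ and any $m$, using stochastic realization theory [4, 5]. Scalar Gaussian PMMs were studied further in [6]. These characterizations concern linear models, whereas the models trained by variational inference are nonlinear.

### 1.2. Models under study

#### 1.2.1. Linear PMM

Here $z_t=(h_t,x_t)$ satisfies $z_t=Fz_{t-1}+w_t$, where $z_0$ is Gaussian and the $w_t$ are i.i.d. $\mathcal N(0,Q)$, independent of $z_0$. Singular covariances are allowed. For $m=d=1$, this is model (7)–(9) of [1].

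#### 1.2.2. Noisy PMM

We call a PMM *noisy* if, for some $\sigma>0$ and some Markov kernel $K$,

$$(u_t,x_t)\sim K(\cdot\,|\,h_{t-1},x_{t-1}),\qquad h_t=u_t+\sigma\xi_t,\qquad t\ge1,\tag{2}$$

where $\xi_t\sim\mathcal N(0,I_m)$ is independent of $(u_t,x_t)$ and of all earlier variables. No smoothness is required of $K$, and the initial distribution is arbitrary.

The model has *tail index* $q\in(0,2]$ if, for each $t\ge1$, there is a finite $S$ such that

$$\mathbb E\exp\big(|u_t/(\sigma S)|^q\big)\le2.\tag{3}$$

Equivalently, $\mathbb E\exp(a_t|h_t|^q)<\infty$ for some $a_t>0$. The number $S$ is a latent signal-to-noise ratio. Tail index $q$ implies every smaller tail index. A linear PMM with $Q\succ0$ is noisy, with tail index 2.

#### 1.2.3. Deep models

We single out two nonlinear architectures.

(a) Given $z_{t-1}$, the pair $z_t$ is Gaussian.

(b) Given $z_{t-1}$, the variable $h_t$ is Gaussian, and $x_t$ is drawn from an arbitrary kernel $p_\theta(x_t|h_t,x_{t-1})$. Deep Markov models [7] have this structure.

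In both cases, the mean and covariance of the Gaussian step are measurable functions of $z_{t-1}$, such as neural networks. We assume that the mean grows at most linearly, that the covariance has its eigenvalues in a fixed compact subset of $(0,\infty)$, and that $h_0$ is Gaussian.

### 1.3. Scope of the paper

We characterize the regular distributions generated by noisy PMMs, for all $m$, $d$ and $q$. Section 2 states the results. Section 3 proves the lower bound on the latent dimension, and Section 4 constructs models that attain it.

Several ideas come from earlier work. Singular values were used as an obstruction to a Markov chain by Kang and Ulukus [8]. The exponent $1/2+1/q$ appears in the work of Ma, Wu and Yang [9] on finite approximations of scalar Gaussian mixtures, and our Lemma 2 is a variant of the local moment matching used there. Li and El Gamal [10] simulate Gaussian vectors exactly through a noiseless discrete variable. Quantizing some coordinates and sending the others directly is the principle of hybrid digital–analog coding [11]. Our construction must in addition be exact in spite of the noise, and must have optimal tails.

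## 2. MAIN RESULTS

Define

$$\nu=\sup_{1\le t<T}\operatorname{rank}\operatorname{Cov}(x_{t+1:T},x_{0:t-1}\,|\,x_t).\tag{4}$$

This conditional covariance has blocks $R_{i+j}-R_iR_j$, $i,j\ge1$. Taking a Schur complement gives $\nu=\operatorname{rank}(R_{i+j})_{i,j\ge0}-d$.

### 2.1. The linear benchmark

The following statement is essentially Akaike's predictor construction [4], and we do not claim it as new. We prove the form needed later.

**Proposition 1.** *A linear PMM with latent dimension $m$ can generate $p$ if and only if $\nu\le m$. If $p$ is also regular, the model can be chosen stationary with $Q\succ0$.*

*Proof.* In a linear PMM, the covariance in (4) factors through $\operatorname{Cov}(h_t,x_{0:t-1}|x_t)$, so $\nu\le m$.

Conversely, let $V$ be the span of the columns of $(R_{i+j})_{i,j\ge0}$, viewed as $\mathbb R^d$-valued sequences. It has dimension $\nu+d$ and is invariant under the shift $F$. Evaluation at $0$ is a surjection $H:V\to\mathbb R^d$. Choose coordinates on $V$ in which $H$ selects the last $d$ entries.

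Let $x'$ be any two-sided centered stationary Gaussian process whose Hankel columns lie in $V$, and set

$$z'_t=\big(\mathbb E[x'_{t+k}\,|\,x'_s,\ s\le t]\big)_{k\ge0}.$$

Forecasts from a finite past are combinations of Hankel columns, so their limit $z'_t$ lies in $V$. Moreover $Hz'_t=x'_t$ and $\mathbb E[z'_{t+1}|x'_s,s\le t]=Fz'_t$. Thus $z'$ is a stationary linear PMM with latent dimension $\nu$. Taking $x'\sim p$ gives the required model.

If $p$ is regular, then $R_k\to0$, so $F^k\to0$. Let $z''$ be the stationary chain with matrix $F$ and noise covariance $\epsilon I$. The Hankel columns of $Hz''$ lie in $V$, and for small $\epsilon$ its spectral density is below that of $p$. Take $x'$ independent of $z''$, with the difference as spectral density. Then $z'+z''$ generates $p$ and has $Q\succeq\epsilon I$. Finally, append $m-\nu$ independent white noise coordinates. ∎

For $d=1$, the condition $\nu\le1$ means that $(R_k)_{k\ge0}$ obeys a second-order linear recurrence. Hence every valid covariance (1) is attained by the full scalar PMM, which answers the question of [1]. The family in [1, Proposition 1] is the case $R_{k+2}=\tilde A^2R_k$.

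### 2.2. The nonlinear case

Set $\kappa=m\left(\frac12+\frac1q\right)$. Our main result is the following.

**Theorem 1.** *Let $m,d\ge1$ and $0<q\le2$.*

*(i) If a noisy PMM with latent dimension $m$ and tail index $q$ generates $p$, then $\nu\le\kappa$.*

*(ii) If $p$ is regular and $\nu\le\kappa$, then some stationary noisy PMM with latent dimension $m$ and tail index $q$ generates $p$.*

Consider the setting $m=d=1$ of [1]. For $q>2/3$, no nonlinearity can escape the second-order recurrence behind (1). At $q=2/3$, all regular ARMA(3,2) distributions become attainable. More generally, for regular $p$ with $1\le\nu<\infty$, a scalar latent variable suffices exactly when $q\le2/(2\nu-1)$.

**Corollary 1.** *If a deep model of type (a) or (b) generates $p$, then so does a linear PMM with the same latent dimension.*

*Proof.* Removing $\sigma^2I$ from the latent covariance, for small $\sigma$, puts (a) in the form (2). The same holds for (b) if we use the pair $(h_{t+1},x_t)$. Each $x_t$ is Gaussian, so each $h_t$ is sub-Gaussian by induction. Theorem 1(i) with $q=2$ gives $\nu\le m$, and Proposition 1 applies. ∎

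When exact generation is impossible, the best error is governed by the signal-to-noise ratio.

**Theorem 2.** *Let $p$ be regular with $\kappa<\nu<\infty$, and fix $T$ for which the supremum in (4) is attained. Let $\Delta(S)$ be the infimum of $\|p_\theta(\mathbf x_T)-p(\mathbf x_T)\|$ over noisy PMMs with latent dimension $m$ that satisfy (3) for $1\le t\le T$. There are $c,C>0$, depending on $p,T,m,q$, such that for all large $S$,*

$$\exp\big(-CS^{m/(\nu-\kappa)}\big)\le\Delta(S)\le\exp\big(-cS^{m/(\nu-\kappa)}\big).$$

## 3. LOWER BOUND FOR NOISY PMMS

A signed measure on a product space has *rank at most $N$* if it is a sum of $N$ products of finite signed measures. We show that approximating a Gaussian distribution requires a large rank, while Gaussian noise forces a small one.

Let $\psi_\alpha$ be the orthonormal Hermite polynomials for $\varphi_1$. In one dimension, $\psi_k(x)=\mathbb E(x+i\xi)^k/\sqrt{k!}$ with $\xi\sim\mathcal N(0,1)$. Since $s^k/\sqrt{k!}\le8^{k/2}e^{s^2/16}$ for $s\ge0$,

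$$|\psi_k(x)|\le3^{k+1}e^{x^2/16}.\tag{5}$$

### 3.1. Two rank estimates

**Lemma 1.** *Let $P$ be the distribution of a Gaussian pair $(X,Z)$ whose cross-covariance has rank $r\ge1$. There is $C_0>0$, depending only on the covariance of $P$, such that $\|P-P'\|\ge e^{-C_0n}$ for all integers $n\ge1$ and all $P'$ of rank less than $n^r$.*

*Proof.* Applying separate maps to $X$ and $Z$ increases neither ranks nor distances. By passing to canonical variables, we may assume that $X,Z$ are standard in $\mathbb R^r$, with cross-covariance $\operatorname{diag}(\rho_i)$ and $\rho=\min_i\rho_i>0$.

Let $\alpha,\beta$ range over $\{0,\dots,n-1\}^r$. By Mehler's formula, the matrix $\mathbb E\,\psi_\alpha(X)\psi_\beta(Z)$ is diagonal, with entries $\prod_i\rho_i^{\alpha_i}\ge\rho^{rn}$. Replace $\psi_\alpha$ by $f_\alpha(x)=\psi_\alpha(x)\mathbf 1\{|x|^2\le Mn\}$. By (5) and the Cauchy–Schwarz inequality, each entry changes by at most

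$$9^{rn}e^{-Mn/16}\,\mathbb E\,e^{(|X|^2+|Z|^2)/8}\le9^{rn}e^{-Mn/16}2^{r/2}.$$

For a large $M$ independent of $n$, the $n^r\times n^r$ matrix $\int f_\alpha\otimes f_\beta\,dP$ therefore has smallest singular value at least $\rho^{rn}/2$.

The corresponding matrix for $P'$ is singular. Some entry of the two matrices thus differs by at least $\rho^{rn}/(2n^r)$. Since $|f_\alpha\otimes f_\beta|\le9^{rn}e^{Mn/8}$, the claim follows. ∎

**Lemma 2.** *Let $u\in\mathbb R^m$ and $h=u+\xi$, where $\xi\sim\mathcal N(0,I_m)$ is independent of $(X,u)$. Let $Z$ be drawn from a kernel depending only on $h$. For $R>0$ and $L\ge1$, the distribution of $(X,Z)$ is within $\mathbb P(|u|>R)+e^{-L}$ of a signed measure of rank at most*

$$(5L+1)^m(1+2R/\sqrt L)^m.$$

*Proof.* Discard the event $|u|>R$. Partition the remaining ball into at most $(1+2R/\sqrt L)^m$ Borel sets, each within distance $\sqrt L$ of a point $u_0$. On such a set, write $u=u_0+v$ and expand

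$$\varphi_1(h-u)=\varphi_1(h-u_0)\sum_\alpha\frac{v^\alpha}{\sqrt{\alpha!}}\,\psi_\alpha(h-u_0).$$

By orthonormality, the terms of total degree greater than $5L$ have a sum whose $L^1(dh)$ norm is at most

$$\Big(\sum_{k>5L}\frac{L^k}{k!}\Big)^{1/2}\le e^{(e-5)L/2}\le e^{-L}.$$

At most $(5L+1)^m$ terms remain for each set. Each is a function of $u$ times a function of $h$, so it contributes a product measure for $(X,Z)$. ∎

### 3.2. Proof of Theorem 1(i) and of the lower bound in Theorem 2

Fix $t,T$ for which the covariance in (4) has rank $r>\kappa$. Take a noisy PMM satisfying (3) at time $t$ with $S\ge1$, and rescale it so that $\sigma=1$. Put $\Delta=\|p_\theta(\mathbf x_T)-p(\mathbf x_T)\|$.

Let $P_x$ and $P_x^\theta$ be the distributions of $(x_{0:t-1},x_{t+1:T})$ given $x_t=x$, under the target and under the model. The $P_x$ are Gaussian with a common covariance. The triangle inequality gives $\int\|P_x^\theta-P_x\|\,p_\theta(dx)\le2\Delta$. By Markov's inequality, some $x$ satisfies both

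$$\|P_x^\theta-P_x\|\le6\Delta,\qquad\mathbb E\big[e^{|u_t/S|^q}\,\big|\,x_t=x\big]\le6.$$

Given $x_t=x$, Lemma 2 applies to $X=x_{0:t-1}$, $u=u_t$ and $Z=x_{t+1:T}$. Take $R=SL^{1/q}$. Since $q\le2$, the measure $P_x^\theta$ is within $7e^{-L}$ of a measure of rank at most $(18S)^mL^\kappa$.

Let $n$ be the least integer with $n^{r-\kappa}>(18S)^m(C_0+3)^\kappa$, and let $L=C_0n+3$. The rank is then less than $n^r$, so Lemma 1 gives $6\Delta+7e^{-L}\ge e^{-C_0n}$. Hence

$$\Delta\ge e^{-C_0n}/12\ge\exp\big(-CS^{m/(r-\kappa)}\big)>0.$$

This proves Theorem 1(i). Taking $r=\nu$ gives the lower bound in Theorem 2. ∎

## 4. EXACT REALIZATION BY NOISY PMMS

### 4.1. Simulation of a Gaussian transition in fewer dimensions

**Proposition 2.** *Let $r>m$ be integers, $q_*=2m/(2r-m)$ and $\epsilon>0$. There are $\sigma,a,C>0$ and Markov kernels $y\mapsto\lambda_y$ from $\mathbb R^r$ to $\mathbb R^m$ and $D$ from $\mathbb R^m$ to $\mathbb R^r$ with the following property. For every $y$, if*

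$$u\sim\lambda_y,\qquad h=u+\sigma\xi,\qquad z\sim D(\cdot|h),$$

*with $\xi\sim\mathcal N(0,I_m)$ independent of $u$, then*

$$z\sim\mathcal N(y,7I_r),\qquad\mathbb E\,e^{a|u|^{q_*}}\le Ce^{\epsilon|y|^2}.\tag{6}$$

The proof divides $\mathbb R^m$ into cells of two kinds. *Gaussian cells* transmit $m$ coordinates directly and encode the other $r-m$ by their position. *Correction cells* can produce any sufficiently small, smooth and rapidly decaying signed perturbation. We use them to cancel both the quadrature error and the leakage between cells.

*Proof.* **Step 1: a norm for the errors.** Put $b=\varphi_4$ on $\mathbb R^r$, $\|f\|_b=\sup|f|/b$ and $B_l=[-2^l,2^l]^r$. For $l\ge0$, let $\mathcal P_l$ be spanned by $b$ and the functions $P\mathbf 1_{B_l}$ and $P\mathbf 1_{B_{l-1}}$, where $P$ is a polynomial of degree at most $7r4^l$. Then $\dim\mathcal P_l\le C4^{lr}$.

Let $\|f\|_*$ be the infimum of the $M$ for which

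$$f=\sum_{l\ge0}f_l,\qquad f_l\in\mathcal P_l,\qquad\|f_l\|_b\le Me^{-4^l/32}.\tag{7}$$

This norm is countably subadditive, and $\int|f|\le\|f\|_b\le C\|f\|_*$.

Suppose that $f$ is entire and real on $\mathbb R^r$. We claim that

$$|f(z+iz')|\le Me^{-|z|^2/4+|z'|^2}\ \text{ for all }z,z'\in\mathbb R^r\quad\Longrightarrow\quad\|f\|_*\le CM.\tag{8}$$

Let $T_l$ be the Taylor polynomial of $f$ at $0$ of degree $7r4^l$, multiplied by $\mathbf 1_{B_l}$. Outside $B_l$, we have $|f|/b\le CMe^{-4^l/8}$. Inside $B_l$, Cauchy's estimate for $\zeta\mapsto f(\zeta z)$ on $|\zeta|=2$ gives

$$|f-T_l|/b\le CMe^{(4+1/8)r4^l}2^{-7r4^l}\le CMe^{-4^l/8}.$$

Taking $f_0=T_0$ and $f_l=T_l-T_{l-1}$ proves (8).

In particular, a Gaussian density with mean $w$ and diagonal covariance with entries in $[1/2,1]$ has $\|\cdot\|_*\le Ce^{|w|^2/2}$. Whenever we integrate a family of functions below, their decompositions (7) are explicit and measurable in the parameter, so the norm bounds can be integrated too.

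**Step 2: the cells.** Take an integer $N\ge1$ and $\sigma>0$ with $\sigma^2\pi^2m\le1/64$. Both are fixed in Step 5, and the constants in the error estimates depend on neither. Each cell $j$ has a level $l\ge0$ and a family of output densities $d_j(\cdot|v)$ on $\mathbb R^r$, indexed by $v\in\mathbb R^m$. Put $I_l=[-2^l,2^l]^m$.

*Gaussian cells.* Tile $[-2^l,2^l]^{r-m}$ by cubes of side $2^{l-1}$. On each tile, take the product Gauss–Legendre rule with $N4^l$ nodes per axis. Its weights are positive, and it is exact for polynomials of degree at most $N4^l$. For each node $w'$, create a cell of level $l$ with

$$d_j(\cdot|v)=\mathcal N\big((v,w'),\ \operatorname{diag}((1-\sigma^2)I_m,\ I_{r-m})\big),$$

where $I_m$ and $I_{r-m}$ here denote identity matrices.

*Correction cells.* Take an Auerbach basis of $\{f\in\mathcal P_l:\int f=0\}$ for $\|\cdot\|_b$, that is, a basis whose vectors and coordinate functionals all have norm 1. Split it into $O(4^{l(r-m)})$ groups of at most $4^{lm}$ elements. Index each group $(e_{j,k})_k$ by a subset of $\{1,\dots,4^l\}^m$, and create a cell of level $l$ with

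$$d_j(\cdot|v)=b+4^{-lm}\sum_k\chi_k(v)e_{j,k},\qquad\chi_k(v)=\cos(\pi k\cdot v/2^l).$$

This is a probability density, and its $\|\cdot\|_*$ norm is at most $2e^{4^l/32}$.

There are at most $C_N4^{l(r-m)}$ cells of level $l$. We give them centers $a_j$ so that the cubes $a_j+3I_l$ are disjoint. Those of level $l$ fit in a cube of side $C_N2^l4^{l(r-m)/m}=C_N4^{l/q_*}$. Placing these larger cubes one after another along an axis, we obtain

$$|u|^{q_*}\le C_N4^l\quad\text{for }u\in a_j+I_l.\tag{9}$$

Define $D(\cdot|h)=d_j(\cdot|h-a_j)$ if $h$ lies in the decoding region $a_j+2I_l$ of a cell $j$, and $D(\cdot|h)=b$ otherwise.

**Step 3: leakage between cells.** The true response to an input $u\in\mathbb R^m$ is $G(u)=\mathbb E\,D(\cdot|u+\sigma\xi)$. For $u=a_j+v$ with $v\in I_l$, define also the ideal response $G_0(u)=\mathbb E\,d_j(\cdot|v+\sigma\xi)$. Extend both linearly to signed measures. For Gaussian and correction cells respectively,

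$$G_0(u)=\varphi_1(\cdot-(v,w')),\qquad G_0(u)=b+4^{-lm}\sum_k\tau_k\chi_k(v)e_{j,k},$$

where $\tau_k=\exp\big(-\sigma^2\pi^2|k|^2/(2\cdot4^l)\big)\ge e^{-4^l/128}$.

Let $s=|\sigma\xi|_\infty$. If $s\le2^l$, the true and ideal output densities coincide. Suppose that $s>2^l$. If $u+\sigma\xi$ lies in a decoding region of level $l'$, then $s\ge2^{l'}$, because the cubes of Step 2 are disjoint. So each of the two output densities is $b$, or a correction density of a level $l'$ with $4^{l'}\le s^2$, or a Gaussian density whose mean has sup norm at most $2s$. In all cases its $\|\cdot\|_*$ norm is at most $Ce^{2rs^2}$. Therefore

$$\|G(u)-G_0(u)\|_*\le\delta(\sigma)e^{-4^l},\qquad\delta(\sigma)=C\,\mathbb E\big[e^{(2r+1)s^2}\mathbf 1_{s>1}\big],\tag{10}$$

and $\delta(\sigma)\to0$ as $\sigma\to0$.

**Step 4: exact corrections.** Give each correction cell $j$ of level $l$ the mass $\omega_j=Z^{-1}e^{-4^l/128}$, spread uniformly on $a_j+I_l$. The constant $Z$ is chosen so that the resulting measure $\omega$ is a probability. Under the uniform distribution on $I_l$, the $\chi_k$ are centered and orthogonal, with second moment $1/2$. In particular, $G_0\omega=b$.

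Let $\int f=0$, and take a decomposition (7). Replace each $f_l$ by $f_l-b\int f_l$, which leaves the sum unchanged. Expanding in the Auerbach bases gives $f=\sum_{j,k}c_{j,k}e_{j,k}$ with $|c_{j,k}|\le2Me^{-4^l/32}$. Define a signed measure $\lambda$ by

$$\frac{d\lambda}{d\omega}(a_j+v)=\frac{2\cdot4^{lm}}{\omega_j}\sum_k\frac{c_{j,k}}{\tau_k}\chi_k(v).$$

By orthogonality, $G_0\lambda=f$. The density is bounded by $4MZ\,4^{2lm}e^{-4^l/64}\le CM$. We can thus achieve $|\lambda|\le C_1\|f\|_*\,\omega$, with $C_1$ depending only on $r$ and $m$.

Assume $C_1\delta(\sigma)\le1/2$. The remainder $f-G\lambda=(G_0-G)\lambda$ has zero integral, and by (10) its norm is at most $\|f\|_*/2$. Iterating and summing the geometric series gives

$$\int f=0,\ \ \|f\|_*<\infty\quad\Longrightarrow\quad G\lambda=f\ \text{ for some }\lambda\text{ with }|\lambda|\le2C_1\|f\|_*\,\omega.\tag{11}$$

**Step 5: the main term.** Fix $y$. Since $|w-y|^2\le2|w|^2+2|y|^2$,

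$$\mu_y(w):=\varphi_6(w-y)-\eta\varphi_3(w)\ge0,\qquad\text{where }\eta=2^{-r/2}e^{-|y|^2/6}.$$

Moreover $\varphi_7(\cdot-y)=\mu_y*\varphi_1+\eta b$. Let $l_0\ge0$ be the least integer with $2^{l_0}\ge|y|$. Then $\sum_{l\ge l_0}e^{-4^l}\le C\eta$.

Partition $\mathbb R^r$ into $A_{l_0}=B_{l_0}$ and the shells $A_l=B_l\setminus B_{l-1}$, $l>l_0$. Up to boundaries, $A_l$ is a union of grid cubes of side $2^{l-1}$. On each of them, keep Lebesgue measure in the first $m$ coordinates and use the rule of Step 2 in the others. Call the resulting positive measure $\varrho_l$.

If $g$ is entire and $|g(w)|\le Me^{2|w|^2}$ on $\mathbb C^r$, exactness on polynomials and Cauchy's estimate give

$$\Big|\int_{A_l}g\,dw-\int g\,d\varrho_l\Big|\le2M\,2^{(l+1)r}e^{8r4^l}2^{-N4^l}\le M\delta_Ne^{-4^l},\tag{12}$$

where $\delta_N\to0$ as $N\to\infty$. For every $y$, this applies to $g=\mu_y$ with $M=2$. It also applies to $g(w)=\mu_y(w)\varphi_1(z+iz'-w)$ with $M=2e^{-|z|^2/4+|z'|^2}$.

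Transport $\mu_y\varrho_l$ to the Gaussian cells by $(v,w')\mapsto a_j+v$, where $j$ is the cell of level $l$ with node $w'$. Let $\lambda^1_y$ be the sum of these measures over $l\ge l_0$, and set $\eta'=1-\lambda_y^1(\mathbb R^m)$. By (12) and (8),

$$|\eta'-\eta|\le C\delta_N\eta,\qquad\|\mu_y*\varphi_1-G_0\lambda_y^1\|_*\le C\delta_N\eta.$$

For large $N$, we have $\eta/2\le\eta'\le2\eta$, and so $\lambda_y^1$ has mass at most 1. The residual

$$\begin{aligned}f_y&=\varphi_7(\cdot-y)-G(\lambda_y^1+\eta'\omega)\\&=(\mu_y*\varphi_1-G_0\lambda_y^1)+(\eta-\eta')b+(G_0-G)(\lambda_y^1+\eta'\omega)\end{aligned}$$

has zero integral. Since $\lambda_y^1$ charges only levels $l\ge l_0$, (10) gives $\|f_y\|_*\le C(\delta_N+\delta(\sigma))\eta$.

Now fix $N$ large and $\sigma$ small, independently of $y$, so that $2C_1\|f_y\|_*\le\eta/2$. By (11), $f_y=G\lambda_y^2$ with $|\lambda_y^2|\le\eta'\omega$. Hence

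$$\lambda_y=\lambda_y^1+\eta'\omega+\lambda_y^2$$

is nonnegative and satisfies $G\lambda_y=\varphi_7(\cdot-y)$. It is therefore a probability measure.

**Step 6: tails and measurability.** We have $\lambda_y\le\lambda_y^1+2\omega$. For $l\ge l_0+2$, every $w\in A_l$ satisfies $|w-y|\ge2^{l-2}$. By the Gaussian tail bound and (12), the cells of such a level have total $\lambda_y$-mass at most $Ce^{-c4^l}$. Also $4^{l_0}\le4(1+|y|^2)$. With (9), this gives the moment bound in (6) for small $a$.

Finally, let $\Lambda(y)$ be the set of all input distributions satisfying (6) with these constants. It is nonempty. The moment bound makes these sets uniformly tight for bounded $y$. The graph of $\Lambda$ is closed for weak convergence, because $u\mapsto G(u)$ is continuous in $L^1$ and the moment is lower semicontinuous. Thus $\Lambda$ is compact-valued and upper hemicontinuous. The Kuratowski–Ryll-Nardzewski theorem provides a Borel selection $y\mapsto\lambda_y$. ∎

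### 4.2. Proof of Theorem 1(ii)

If $\nu\le m$, Proposition 1 gives the model. Otherwise set $r=\nu$. The condition $\nu\le\kappa$ is then equivalent to $q\le q_*$, so it suffices to achieve tail index $q_*$.

First, take a stationary linear PMM $(g_t,x_t)$ generating $p$, with $g_t\in\mathbb R^r$ and $Q\succ0$. Rescale $g_t$ so that $Q\succeq\operatorname{diag}(7I,0)$. Its transition can then be sampled in two stages: draw a Gaussian pair $(y_t,x_t)$ given $(g_{t-1},x_{t-1})$, and then draw $g_t\sim\mathcal N(y_t,7I)$. Start $(y_0,x_0)$ from its stationary distribution, and choose $\epsilon$ with $\mathbb E\,e^{\epsilon|y_t|^2}<\infty$.

Next, use Proposition 2 to replace the second stage by

$$u_t\sim\lambda_{y_t},\qquad h_t=u_t+\sigma\xi_t,\qquad g_t\sim D(\cdot|h_t).$$

The distribution of the process $(y_t,g_t,x_t)$ is unchanged. In the cycle

$$(h_{t-1},x_{t-1})\to(g_{t-1},x_{t-1})\to(y_t,x_t)\to(u_t,x_t)\to(h_t,x_t),$$

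each pair is drawn from the preceding one by a fixed kernel. Let $K$ be the composition of the first three. Then $(h_t,x_t)$ is a stationary PMM of the form (2) that generates $p$. Finally, (6) gives $\mathbb E\,e^{a|u_t|^{q_*}}<\infty$. ∎

### 4.3. Proof of the upper bound in Theorem 2

Here $\nu>\kappa\ge m$ and $q>q_*=2m/(2\nu-m)$. Take the exact model with tail index $q_*$ constructed in Section 4.2, and decrease $a$ so that $\mathbb E\,e^{a|u_t|^{q_*}}\le2$. Define $R$ by

$$R^{q-q_*}=\tfrac a2(\sigma S)^q.$$

Modify $K$ by resetting its output $u$ to $0$ whenever $|u|>R$, and denote the resulting inputs by $\tilde u_t$. The two chains can be coupled to agree up to time $T$, outside an event of probability at most $2Te^{-aR^{q_*}}$.

For $|u|\le R$, we have $|u/(\sigma S)|^q\le\frac a2|u|^{q_*}$. Hence, for large $S$ and $1\le t\le T$,

$$\mathbb E\exp\big(|\tilde u_t/(\sigma S)|^q\big)\le\sqrt2+2Te^{-aR^{q_*}/2}\le2.$$

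The modified model satisfies (3), so $\Delta(S)\le4Te^{-aR^{q_*}}$. Finally, $R^{q_*}$ is a constant multiple of $S^{qq_*/(q-q_*)}=S^{m/(\nu-\kappa)}$. ∎

## 5. CONCLUSIONS

For regular Gaussian targets, the modelling power of noisy PMMs is described exactly by $\nu\le m(1/2+1/q)$. Linear PMMs are optimal among noisy models with Gaussian tails. Nonlinearity saves latent dimensions only through heavier tails, or through an approximation error whose exponent is given by Theorem 2.

These results have two limits of scope. Transitions outside the form (2) are not covered, in particular those with noise-free latent coordinates such as the recurrent cell used in the experiments of [1]. Also, the models of Section 4 use Gaussian mixtures as latent transitions, and we make no claim about how easily they can be learned.
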